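\documentclass[11pt,a4paper]{article}
\usepackage{indentfirst}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}
\title{Sequences of length $n$ over any finite alphabet: enumeration for nonlinear complexity at least $2n/5$ and generation for every complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\small {\bf Abstract:}} This paper studies sequences of length $n\geq3$ and prescribed nonlinear complexity $c$ over an alphabet of $q\geq2$ symbols. Their exact number is known for $c\geq n/2$. By classifying short walks in de Bruijn graphs, an explicit formula is proved for all $q$ and all $c$ with $2n/5\leq c\leq n-1$. In addition, for every $c$ with $1\leq c\leq n-1$, the prefixes of these sequences are characterized. This yields an algorithm that lists each sequence exactly once, with $O(qn^2)$ operations between consecutive outputs.
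\end{quote}

\section{Introduction}

A keystream that can be reproduced by a short feedback shift register (FSR) is predictable, whether or not the feedback function is linear. The length of a shortest FSR producing a sequence is called its nonlinear complexity, or maximum order complexity \cite{Jansen}. To use this quantity as a measure of randomness, one needs to know how many sequences of length $n$ have a given complexity $c$. The corresponding question for linear complexity has a complete answer, while much less is known in the nonlinear case; see the survey \cite{Li}.

Jansen \cite{Jansen} tabulated the binary distribution for small lengths. Erdmann and Murphy \cite{EM} approximated it, and further properties were found in \cite{RK}. Liang, Zeng, Xiao and Sun \cite{LZXS} constructed and counted all binary sequences with $c\geq n/2$, and asked for an extension to other alphabets. In combinatorics on words the same quantity is the characteristic parameter $R_w$ of Carpi and de Luca \cite{CL1,CL2}, who determined its distribution over any alphabet for values from about half the length upwards. For binary sequences of period $n$, the results of \cite{LZXS} were developed in \cite{YLZHH,YLZ}, and \cite{YLZ} gives an exact count for complexity at least $\lfloor3n/4\rfloor$. For finite-length sequences, we know of no explicit formula covering a range $c\geq\gamma n$ with $\gamma<1/2$.

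Our aim is to take both results of \cite{LZXS} past the bound $n/2$, over every finite alphabet. Theorem \ref{main} gives the exact number of sequences whenever $n\geq3$ and $2n/5\leq c\leq n-1$, as a finite sum involving powers of $q$ and the M\"obius function. Theorem \ref{prefix} and Algorithm \ref{alg} generate the sequences for every $c$ with $1\leq c\leq n-1$.

The argument of \cite{LZXS} rests on the uniqueness of the pair of identical subsequences of length $c-1$ with different successors, which fails below $n/2$. We count paths in a de Bruijn graph instead. A second-order recurrence reduces the problem to cycles and to walks whose two end states both recur. Such objects can be counted by the theorem of Fine and Wilf, apart from those that contain additional repetitions. The main step is a complete list of these exceptions in the range we need.

Several ingredients are due to others. The link between nonlinear complexity and sequences without long repetitions (Lemma \ref{link}) goes back to \cite{Jansen,CL1}. Following the graphs of subsequences from one length to the next is a standard method \cite{AR,Cas}. Short cycles of binary de Bruijn graphs were counted in \cite{BC,WXY}. We prove the cycle count that we use, Proposition \ref{cycles}, but claim no priority for it. The algorithm follows the usual scheme of backtracking with an extension test \cite{RT}.

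Section \ref{S2} fixes the notation, and Section \ref{S3} classifies the walks. Section \ref{S4} presents the construction. The enumeration is carried out in Section \ref{S5}, and Section \ref{S6} states what remains open.

\section{Preliminaries}\label{S2}

All sequences are over $\mathbb Z_q$ with $q\geq2$, and a subsequence always consists of consecutive terms.

\begin{defn}(\cite{Jansen})
The nonlinear complexity $nlc(\mathbf s)$ is the least $k\geq0$ such that some FSR of length $k$ generates $\mathbf s$.
\end{defn}

We use the following notation.
\begin{itemize}
\item $Z_q(n,c)$ is the set of sequences of length $n$ and nonlinear complexity $c$.
\item $\mu$ and $\varphi$ are the functions of M\"obius and Euler, and $\psi(\ell)=\sum_{e\mid\ell}\mu(\ell/e)q^e$.
\item A subsequence is \emph{right (left) special} in $\mathbf s$ if it occurs in $\mathbf s$ with two different successors (predecessors).
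\item The \emph{reciprocal} of $\mathbf s$ is $\mathbf s$ read backwards.
\end{itemize}

\begin{lem}(\cite{Jansen})\label{jansen}
We have $nlc(\mathbf s)\leq k$ if and only if $\mathbf s$ has no right special subsequence of length $k$.
\end{lem}

\begin{lem}(\cite{FW})\label{fw}
If two infinite sequences with periods $e$ and $f$ agree at $e+f-\gcd(e,f)$ consecutive positions, then they are equal and have period $\gcd(e,f)$.
\end{lem}

The de Bruijn graph $\mathcal B_k$ has the sequences of length $k$ as vertices, also called \emph{states}. Each sequence of length $k+1$ is an edge from its first $k$ terms to its last $k$ terms. We identify a sequence of length $k+\ell$ with its walk $v_0,v_1,\ldots,v_\ell$ of length $\ell$ in $\mathcal B_k$. The \emph{interior} of the walk is $v_1,\ldots,v_{\ell-1}$. A \emph{path} is a walk with distinct vertices.

Closed walks always have a specified starting point. Those of length $\ell$ correspond to the two-sided sequences of period $\ell$. A closed walk is \emph{aperiodic} if it is not a power of a shorter closed walk, so there are $\psi(\ell)$ aperiodic closed walks of length $\ell$. It is a \emph{cycle} if $v_0,\ldots,v_{\ell-1}$ are distinct.

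Let $\Gamma_i$ be the subgraph of $\mathcal B_i$ traversed by a sequence $\mathbf s$. Let $p_i$ be the number of distinct subsequences of $\mathbf s$ of length $i$, and put $\delta_i=p_{i+1}-p_i$. Thus $\Gamma_i$ has $p_i$ vertices and $p_{i+1}$ edges.

We call $\mathbf s$ \emph{$k$-recurrent} if it is two-sided periodic, or if it is finite and each end state of its walk in $\mathcal B_k$ occurs at least twice. In that case, for $i\leq k$, every vertex of $\Gamma_i$ has an incoming and an outgoing edge, and
$$\delta_i=\sum_{v\in\Gamma_i}(\mathrm{outdeg}\,v-1)=\sum_{v\in\Gamma_i}(\mathrm{indeg}\,v-1).$$
A suffix of a right special subsequence is right special. Hence, for a $k$-recurrent sequence,
\begin{equation}\label{growth}
\delta_k\geq1\quad\Longrightarrow\quad\delta_i\geq1\ \text{ and }\ p_{i+1}\geq i+2\quad(0\leq i\leq k).
\end{equation}

\begin{defn}
A figure eight of order $j$ is a pair $(A,B)$ of different cycles of $\mathcal B_j$ that start at the same vertex, called the centre, and share no other vertex. Their lengths are denoted by $a$ and $b$.
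\end{defn}

Applying (\ref{growth}) to the closed walk $AB$ shows that every figure eight satisfies
\begin{equation}\label{size}
a+b\geq j+2.
\end{equation}

\section{Structure of short walks}\label{S3}

A pair $(k,\ell)$ of positive integers is called \emph{admissible} if
$$2\ell\leq3k+5\quad\text{and}\quad(k,\ell)\neq(1,4).$$
Throughout this section, $(k,\ell)$ is admissible.

\subsection{Reduction to a figure eight}

\begin{lem}\label{reduce}
Let $\mathbf s$ be a $k$-recurrent sequence, of length $k+\ell$ or two-sided of period $\ell$, with $\delta_k\geq2$. Then there is a largest $j<k$ with $\delta_j=1$. The graph $\Gamma_j$ is a figure eight $(A,B)$ with $a>b$, and the walk of $\mathbf s$ passes through its centre in all four ways $AA$, $AB$, $BA$, $BB$. Moreover, $t=k-j$ satisfies
\begin{equation}\label{budget}
a+b+2t\leq\ell,\qquad2\ell<3(a+b+t),\qquad t<a+b.
\end{equation}
\end{lem}

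\begin{proof}
If $\delta_i\geq2$ for all $i\leq k$, then $\ell\geq p_{k+1}\geq2k+3$, contrary to admissibility. So $j$ exists by (\ref{growth}).

The graph $\Gamma_j$ has one right special vertex $u$, of out-degree $2$, and one left special vertex, of in-degree $2$. Every right special subsequence of length $j+1$ ends with $u$, and there are at least two of them. Hence $u$ is also the left special vertex, and each of its predecessors occurs with each of its successors. All other vertices of the connected graph $\Gamma_j$ have in-degree and out-degree $1$. It is therefore a figure eight, say with $a\geq b$.

We have $\ell\geq p_{k+1}\geq p_{j+1}+2t=a+b+2t$. By (\ref{size}),
$$2\ell\leq3(j+t)+5\leq3(a+b+t)-1.$$
These two inequalities give $t<a+b$.

Finally, suppose that $a=b$. A closed walk of length at most $j$ in $\mathcal B_j$ is determined by its length and its starting vertex, so $j\leq a-1$. Then $4a+4t\leq2\ell\leq3(a-1+t)+5$. This forces $a=t=1$ and $(k,\ell)=(1,4)$, which is excluded.
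\end{proof}

Consider any sequence whose graph $\Gamma_{k-t}$, with $t\geq1$, is a figure eight. A visit to the centre is called a \emph{cut}. The states of length $k$ are the subwalks of length $t$. Such a state is right special exactly when it ends at the centre and is followed in one place by $A$ and in another by $B$. Here ``followed by $A$'' refers only to the first edge of $A$. We shall use two observations.
\begin{itemize}
\item[(O1)] Suppose that two occurrences of a state both end, or both begin, at cuts. The closed walk of $\mathcal B_k$ between the occurrences and the word in $A,B$ between the cuts describe the same periodic sequence, up to a shift. So that closed walk is aperiodic if and only if the word is not a proper power.
\item[(O2)] Suppose that the sequence is $k$-recurrent and has two right special states ending with different edges of the figure eight. Their suffixes show that $\delta_i\geq2$ for $k-t<i\leq k$, while $\delta_{k-t}=1$. Hence the sequence determines $t$, and it determines $A$ and $B$ if $a>b$.
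\end{itemize}

\subsection{Closed walks}

For a closed walk of length $\ell$ in $\mathcal B_k$, let $\nu$ be the number of unordered pairs $\{i,i'\}$ of positions modulo $\ell$ such that $v_i=v_{i'}$, $v_{i+1}\neq v_{i'+1}$, and the two closed walks obtained by splitting at $i$ and $i'$ are both aperiodic.

\begin{prop}\label{closed}
Consider a closed walk of length $\ell$ in $\mathcal B_k$.

{\rm (i)} If $\delta_k=0$, then $\nu=0$, and the walk is a cycle if and only if it is aperiodic.

{\rm (ii)} If $\delta_k=1$, then the walk is a rotation of $AB^y$ with $y\geq1$, where $A$ and $B$ are the two cycles through the right special state, suitably named. It is aperiodic and $\nu=1$.

{\rm (iii)} We have $\delta_k\geq2$ if and only if the periodic sequence is described by a rotation of $AAB^y$, where $(A,B)$ is a figure eight of order $k-t$ with $a>b$ and $1\leq t\leq\min\{a,(y-1)b\}$. These data are unique, the walk is aperiodic, and $\nu=2$.
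\end{prop}

\begin{proof}
(i) In this case $\Gamma_k$ is a single cycle.

(ii) The two edges leaving the right special state determine cycles $A$ and $B$, of lengths $a\geq b$, and the walk is a cyclic word containing both. By (\ref{growth}), $a+b\geq p_{k+1}\geq k+2$. Two copies of $A$ would give $2\ell\geq4a+2b\geq3k+6$, so the word is $AB^y$. The splittings to be considered have the parts $B^i$ and $AB^{y-i}$ with $1\leq i\leq y$. Only $i=1$ contributes to $\nu$.

(iii) Let $\delta_k\geq2$. By Lemma \ref{reduce}, the sequence is described by a cyclic word containing $AA$ and $BB$. Since $\ell<3(a+b)$ by (\ref{budget}), one of the letters occurs exactly twice. The word is thus $A^xB^y$ with $\min\{x,y\}=2$.

In such a word, only one state ends with an edge of $A$ and is followed by $B$. It is right special if and only if $t\leq(x-1)a$. Likewise, only one state ends with an edge of $B$ and is followed by $A$, and it is right special if and only if $t\leq(y-1)b$. So $\delta_k\geq2$ is equivalent to these two inequalities. If $x\geq3$, then $y=2$ and $t\leq b$, whence $2\ell\geq6a+4b>3(a+b+t)$, a contradiction. Therefore $x=2$. The converse follows from the same description of the right special states, and uniqueness follows from (O2).

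The first right special state splits the word into $A$ and $B^yA$. The second splits it into $B^i$ and $AAB^{y-i}$, where $i\geq1$ and $(y-i)b\geq t$. By (O1), each state contributes exactly one pair to $\nu$.
\end{proof}

\subsection{Walks whose end states recur}

\begin{defn}
Let $v_0,\ldots,v_\ell$ be a walk in $\mathcal B_k$, and let $1\leq\alpha,\beta\leq\ell-1$. We call $\alpha$ a left return if $v_0,\ldots,v_\alpha$ is an aperiodic closed walk and $v_1\neq v_{\alpha+1}$. We call $\beta$ a right return if $v_{\ell-\beta},\ldots,v_\ell$ is an aperiodic closed walk and $v_{\ell-1}\neq v_{\ell-\beta-1}$. The walk is exceptional if it has a left return and a right return, and its interior is not a path.
\end{defn}

Given a figure eight of order $k-t$ with $a>b$ and $1\leq t<a+b$, write $\sigma(V)$ and $\tau(V)$ for the last and the first $t$ edges of a walk $V$. Put
$$h=\lceil t/b\rceil,\qquad\sigma_i=\sigma(AB^i),\qquad\tau_i=\tau(B^iA)\qquad(1\leq i\leq h).$$
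The walks of length $t$ ending at the centre are $\sigma(AA),\sigma(BA),\sigma_1,\ldots,\sigma_h$. They are distinct, except that the first two coincide when $t\leq a$. The same holds for the walks $\tau(AA),\tau(AB),\tau_1,\ldots,\tau_h$ starting at the centre. Note that $\sigma_h$ and $\tau_h$ contain no edge of $A$.

We define three types of sequences of length $k+\ell$.
\begin{itemize}
\item[I.] Here $\delta_k=1$, and the walk in $\mathcal B_k$ is $B'MA'MB'$. The walk $M$ has length $t$, and $A'M$, $B'M$ are cycles of lengths $a>b>t\geq0$. The walks $A'$, $B'$ have different first edges and different last edges. Thus $\ell=a+2b-t$.
\item[II.] The walk in $\mathcal B_{k-t}$ is $S\,AB^y\,T$, in a figure eight as above, where $(y-1)b\geq t$ and $(S,T)$ is one of
$$(\sigma(AA),\tau(AB)),\qquad(\sigma(BA),\tau(AB)),\qquad(\sigma(AA),\tau(AA)).$$
This is one pair if $t\leq a$ and three pairs if $t>a$. Thus $\ell=a+yb+t$.
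\item[III.] The walk in $\mathcal B_{k-t}$ is $\sigma_i\,AAB\,\tau_{i'}$, in a figure eight as above, where $t\leq a$ and either $1\leq i=i'<h$ or $1\leq i\leq i'=h$. There are $2h-1$ such pairs $(i,i')$, and $\ell=2a+b+t$.
\end{itemize}

\begin{thm}\label{open}
Let $(k,\ell)$ be admissible. A walk of length $\ell$ in $\mathcal B_k$ is exceptional if and only if it is of type I, II or III, or is the reciprocal of a sequence of type II or III. These five possibilities are disjoint, and the describing data are unique. An exceptional walk has exactly one left return $\alpha$ and one right return $\beta$, and $\alpha=\beta$ if and only if it is of type I.
\end{thm}

\begin{proof}
An exceptional walk is $k$-recurrent, with $v_0$ right special and $v_\ell$ left special. In particular $\delta_k\geq1$.

\medskip\noindent\emph{Step 1: exceptional walks with $\delta_k=1$.} The only special vertices are $v_0$ and $v_\ell$, and the walk starts with a cycle through $v_0$.

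Suppose that the other edge leaving $v_0$ never leads back to $v_0$. Then $\Gamma_k$ consists of two disjoint cycles joined by a path from $v_0$ to $v_\ell$. The existence of the two returns forces each cycle to be traversed exactly once. The interior is then a path, a contradiction.

So $\Gamma_k$ is the union of two cycles $A=A'M$ and $B=B'M$, of lengths $a\geq b$, which separate at $v_0$ and merge at $v_\ell$. Let $t$ be the length of their common part $M$. Then $p_{k+1}=a+b-t\geq k+2$. The walk followed by $M$ is a word containing both $A$ and $B$. A cycle at least as long as the other one cannot occur twice in this word, since otherwise
$$\ell\geq a+p_{k+1}\geq\tfrac32(k+2).$$
Hence the word is $B^iAB^{i'}$. The returns force $i,i'\leq1$, and the words $AB$ and $BA$ give interiors that are paths. So the word is $BAB$, with $a>b$, and the walk is of type I.

Conversely, a walk of type I has $v_b=v_{a+b}$ in its interior, and its only returns are $\alpha=\beta=b$. Its data are determined by its interior visits to $v_0$, which occur exactly at the times $b$ and $a+b$.

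\medskip\noindent\emph{Step 2: exceptional walks with $\delta_k\geq2$.} Apply Lemma \ref{reduce}. The walk in the figure eight has length $\ell+t$. Write it as $SUT$, where $S=v_0$ and $T=v_\ell$ have length $t$. Since $S$ is right special and $T$ is left special, $U$ begins and ends at cuts. It is thus a word with, say, $x$ copies of $A$ and $y$ copies of $B$. By (\ref{budget}),
\begin{equation}\label{U}
a+b+t\leq xa+yb<\tfrac32(a+b)+\tfrac12t.
\end{equation}
Say that a copy of $A$ or $B$ begins (ends) in a subwalk if its first (last) edge lies there. There are at least two right special and two left special states. Consequently:
\begin{itemize}
\item[$(*)$] At least two copies of each of $A,B$ begin in $UT$, and at least two copies of each end in $SU$.
\end{itemize}
If $t\leq a$, then (\ref{U}) gives $xa+yb<2a+\frac32b$. If $t>a$, it gives $2a+b<xa+yb<2a+2b$. As $a>b$, the conditions $x\geq2$ and $y\geq1$ together imply $x=2$, $y=1$ and $t\leq a$. This leaves four cases.

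\emph{Case 1: $y=0$.} By $(*)$, $S=\sigma_i$ and $T=\tau_{i'}$ with $i,i'\geq2$. The state $S$ is somewhere followed by $B$. This can only happen inside $T$, and requires $i<i'$. By symmetry $i'<i$, which is impossible.

\emph{Case 2: $x=0$.} By $(*)$, we have $t>a$, $S=\sigma(AA)$ and $T=\tau(AA)$. The two copies of $A$ that begin in $T$ are preceded by $B$ and by $BA$. So $S$ is never followed by $A$, a contradiction.

\emph{Case 3: $x=1$ and $y\geq1$.} By (\ref{U}), $(y-1)b\geq t$. We claim that the passage $AA$, which occurs by Lemma \ref{reduce}, occurs at one of the two ends of $U$. It cannot occur inside $U$. Suppose that it occurs inside $S$, so that $t>a$ and $S=\sigma(AA)$. A second occurrence of $S$ ends with a complete copy of $A$ lying in $UT$ and preceded by $A$. This copy is either the one in $U$ or the beginning of $T$, and the claim follows. The argument for $T$ is symmetric.

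After passing to the reciprocal if necessary, we have $U=AB^y$ and $S\in\{\sigma(AA),\sigma(BA)\}$. By $(*)$, $T\neq\tau_h$. Being left special, $T$ occurs directly after a copy of $A$ that ends in $SU$. The states in such positions are $\tau_h$ after the copy in $U$, $\tau(AB)$ after $S$, and, only if $t>a$ and $S=\sigma(AA)$, the state $\tau(AA)$ starting inside $S$. So the sequence is of type II.

\emph{Case 4: $x=2$, $y=1$ and $t\leq a$.} By $(*)$, $S=\sigma_i$ and $T=\tau_{i'}$ with $i,i'\geq1$. Since the passage $AA$ occurs, $U\neq ABA$. After passing to the reciprocal if necessary, $U=AAB$.

The states followed by $B$ are $\sigma(AA),\sigma_1,\ldots,\sigma_{i'}$, once each. Hence $i\leq i'$. The states preceded by $A$ are $\tau_i$ (only if $i<h$), $\tau(AB)$ and $\tau_{\min\{h,i'+1\}}$. One of them is $T$, so $i'=i<h$ or $i'=h$. The sequence is of type III.

\medskip\noindent\emph{Step 3: the converse for types II and III.} In both types $U$ begins with $A$ and ends with $B$. A left return therefore requires an occurrence of $S$ followed by $B$, and a right return requires an occurrence of $T$ preceded by $A$. There is exactly one occurrence of each kind. The corresponding words between cuts are as follows.
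\begin{center}
\begin{tabular}{|l|l|l|l|}
\hline
Type & Condition & Left & Right\\ \hline
II & $(\sigma(AA),\tau(AB))$ & $A$ & $AB^y$\\
II & $(\sigma(BA),\tau(AB))$, $t>a$ & $AB^yA$ & $AB^y$\\
II & $(\sigma(AA),\tau(AA))$, $t>a$ & $A$ & $AAB^y$\\
III & $i=i'<h$ & $AAB^i$ & $B^iAAB$\\
III & $i\leq i'=h$ & $AAB^i$ & $B$\\ \hline
\end{tabular}
\end{center}
No entry is a proper power, and the two entries of each row have different lengths. By (O1), there is exactly one return on each side, and $\alpha\neq\beta$.

In type II the states $S$ and $\sigma_h$ are right special, the latter because $y\geq h+1$. In type III the states $\sigma(AA)$ and $\sigma_i$ are right special. By (O2), $\delta_k\geq2$ and the sequence determines $t$, $A$ and $B$, hence also $S$, $U$ and $T$. The words $AB^y$, $B^yA$, $AAB$ and $BAA$ are different, which gives disjointness. Finally, if the interior were a path, we would have $p_k=\ell-1$ and $p_{k+1}\leq\ell$, contrary to $\delta_k\geq2$. So the walk is exceptional.
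\end{proof}

\section{Construction of $Z_q(n,c)$ for $1\leq c\leq n-1$}\label{S4}

In this section $c$ need not be large compared with $n$. For a nonempty finite sequence $\mathbf u$, let $r(\mathbf u)$ be the largest $r\geq0$ such that the last $r$ terms of $\mathbf u$ also occur in $\mathbf u$ with a successor. Appending a term increases $r$ by at most one. The increase is exactly one if the appended term is such a successor.

\begin{thm}\label{prefix}
Let $1\leq c\leq n-1$, and let $\mathbf u$ have length $m$ with $1\leq m\leq n$. Then $\mathbf u$ is a prefix of a sequence in $Z_q(n,c)$ if and only if
\begin{equation}\label{test}
nlc(\mathbf u)=c,\qquad\text{or}\qquad nlc(\mathbf u)<c\ \text{ and }\ 1\leq c-r(\mathbf u)\leq n-m.
\end{equation}
\end{thm}

\begin{proof}
Appending terms never decreases the complexity. If $nlc(\mathbf u)=c$, an FSR of length $c$ generating $\mathbf u$ supplies the extension. So assume that $nlc(\mathbf u)<c$. We use Lemma \ref{jansen} throughout.

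Suppose that $r(\mathbf u)\geq c$ and that $\mathbf ux$ has complexity at most $c$. The last $c$ terms of $\mathbf u$ occur earlier, and their successor there must be $x$. Hence $r(\mathbf ux)\geq c$, and $\mathbf ux$ has the same subsequences of length $c$ as $\mathbf u$. It follows that $nlc(\mathbf ux)<c$. By induction, no extension has complexity exactly $c$.

Next, suppose that $\mathbf u$ extends to a sequence in $Z_q(n,c)$, and let $\mathbf u'x$ be its shortest prefix of complexity $c$. The term $x$ creates a right special subsequence of length $c-1$. Therefore
$$c-1\leq r(\mathbf u')\leq r(\mathbf u)+n-1-m.$$
This proves that (\ref{test}) is necessary.

Conversely, assume (\ref{test}), and append $c-1-r(\mathbf u)$ terms, each increasing $r$ by one. Before each step we have $r<c-1$, so no right special subsequence of length $c-1$ is created. Now $r=c-1$. Append a term different from the successor of an earlier occurrence of the last $c-1$ terms. This creates a right special subsequence of length $c-1$, and none of length $c$. The result has complexity $c$ and length $m+c-r(\mathbf u)\leq n$, so it extends to a member of $Z_q(n,c)$.
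\end{proof}

\begin{algorithm}[H]
\caption{Listing $Z_q(n,c)$ for $1\leq c\leq n-1$.}\label{alg}
\begin{algorithmic}[1]
\Procedure{Extend}{$\mathbf u$}
\If{$\mathbf u$ has length $n$}
\State output $\mathbf u$
\Else
\For{each $x\in\mathbb Z_q$ such that $\mathbf ux$ satisfies (\ref{test})}
\State \Call{Extend}{$\mathbf ux$}
\EndFor
\EndIf
\EndProcedure
\State call \textsc{Extend} on the empty sequence
\end{algorithmic}
\end{algorithm}

\begin{cor}
For $1\leq c\leq n-1$, Algorithm \ref{alg} outputs every sequence of $Z_q(n,c)$ exactly once. It needs $O(qn^2)$ operations on symbols and indices before the first output and between consecutive outputs.
\end{cor}

\begin{proof}
By Theorem \ref{prefix}, the algorithm visits exactly the prefixes of members of $Z_q(n,c)$. So it passes through $O(n)$ prefixes between outputs, and it suffices to perform each test in $O(n)$ operations.

For $\mathbf u=(u_0,\ldots,u_{m-1})$ and $1\leq d\leq m$, store the length $z_d$ of the longest common suffix of $\mathbf u$ and $(u_0,\ldots,u_{m-d-1})$. Then $r(\mathbf u)=\max_dz_d$. Also, $nlc(\mathbf ux)$ is the maximum of $nlc(\mathbf u)$ and the numbers $z_d+1$ with $u_{m-d}\neq x$. When $x$ is appended, $z_d$ becomes $z_d+1$ if $u_{m-d}=x$ and $0$ otherwise, and $z_{m+1}=0$.
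\end{proof}

\section{Enumeration for nonlinear complexity at least $2n/5$}\label{S5}

\subsection{Pairs of periodic sequences}

For positive integers $a,b$ and any integer $j$, define
\begin{align*}
H(a,b,j)&=\sum_{e\mid a}\sum_{f\mid b}\mu(a/e)\,\mu(b/f)\,q^{\max\{e+f-j,\ \gcd(e,f)\}},\\
\eta(a,b,j)&=H(a,b,j)-H(a,b,j+1),\\
\theta(a,b,j)&=H(a,b,j)-2H(a,b,j+1)+H(a,b,j+2).
\end{align*}

\begin{lem}\label{pairs}
{\rm (i)} Let $j\geq0$. Consider the pairs of two-sided sequences of least periods $a$ and $b$ that agree at the positions $0,\ldots,j-1$. Exactly $\eta(a,b,j)$ of them differ at position $j$, and exactly $\theta(a,b,j)$ differ at both $-1$ and $j$.

{\rm (ii)} Let $k\geq1$ and $1\leq a,b\leq\ell-1$. The number of walks of length $\ell$ in $\mathcal B_k$ with left return $a$ and right return $b$ is $\theta(a,b,a+b+k-\ell)$.
\end{lem}

\begin{proof}
(i) A pair of sequences with periods $e$ and $f$ is given by $e+f$ symbols. Each agreement identifies two of these symbols. Put $g=\gcd(e,f)$. By Lemma \ref{fw}, the first $e+f-g$ agreements leave exactly $g$ classes. Each of them therefore reduces the number of classes by one, and later agreements change nothing. So there are $q^{\max\{e+f-j,g\}}$ pairs with $j$ consecutive agreements. M\"obius inversion gives $H(a,b,j)$ for least periods $a$ and $b$. The claims follow by inclusion and exclusion.

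(ii) Put $j=a+b+k-\ell$. The first $k+a$ terms must come from a two-sided sequence of least period $a$, and the last $k+b$ terms from one of least period $b$. If $j\geq0$, these blocks overlap in $j$ positions. If $j<0$, they are separated by $-j$ free terms. In both cases there are $H(a,b,j)$ possibilities. The conditions $v_1=v_{a+1}$ and $v_{\ell-1}=v_{\ell-b-1}$ each lengthen one block by one term. Excluding both gives $\theta(a,b,j)$.
\end{proof}

The next lemma counts the figure eights that occur in Section \ref{S3}.

\begin{lem}\label{eights}
Let $(k,\ell)$ be admissible, and let $a>b\geq1$ and $t\geq1$ satisfy
\begin{equation}\label{room}
\ell\geq a+b+t+\max\{b,t\}.
\end{equation}
Then $j=k-t\geq1$, and the number of figure eights of order $j$ with lengths $a,b$ is $\theta(a,b,j)$. This number is zero if $t\geq a+b$.
\end{lem}

\begin{proof}
From $2(a+b)+b+3t\leq2\ell\leq3(j+t)+5$ we obtain
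\begin{equation}\label{slack}
2(a+b)+b\leq3j+5.
\end{equation}
Hence $j\geq1$ and $(j,a+b)$ is admissible. By Lemma \ref{pairs} (i), $\theta(a,b,j)$ counts the pairs $(A,B)$ of aperiodic closed walks of lengths $a,b$ in $\mathcal B_j$ that start at a common vertex $u$ and have different first edges and different last edges. Every figure eight is such a pair. For the converse, apply Proposition \ref{closed} to the closed walk $AB$, which has $\delta_j\geq1$.

Suppose that $\delta_j\geq2$. Then $AB$ is described by a rotation of $A_1A_1B_1^y$ in a figure eight of order $j-t_1$, with $a_1>b_1$ and $t_1\leq\min\{a_1,(y-1)b_1\}$. The walk $B$ induces a closed walk of length $b$ in this figure eight, so $b\geq b_1$. By (\ref{size}),
$$2(a+b)+b\geq4a_1+(2y+1)b_1\geq3(a_1+b_1+t_1)\geq3j+6,$$
contrary to (\ref{slack}).

Thus $\delta_j=1$. As $u$ is both left and right special, $\Gamma_j$ is a figure eight $(A_1,B_1)$ with centre $u$. By Proposition \ref{closed} (ii), we may assume that $A_1$ occurs exactly once in $AB$. One of $A,B$ is then a power of $B_1$, and equals $B_1$ by aperiodicity. The other begins and ends with $A_1$, and so equals $A_1$.

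Finally, if a figure eight exists, then (\ref{size}) and (\ref{room}) give $2(a+b+2t)\leq2\ell<3(a+b+t)$. Hence $t<a+b$.
\end{proof}

\subsection{Cycles and paths}

In the following sums all variables are positive integers, except that $t=0$ is allowed where indicated. Put $\varepsilon(a,t)=1$ if $t\leq a$ and $\varepsilon(a,t)=3$ if $t>a$. Set $C_k(0)=0$, and for $\ell\geq1$ define
\begin{align}
C_k(\ell)={}&\psi(\ell)-\frac\ell2\sum_{a+b=\ell}\eta(a,b,k)
+\ell\sum_{\substack{2a+yb=\ell,\ a>b\\ t\leq\min\{a,(y-1)b\}}}\theta(a,b,k-t),\label{C}\\
G_k(\ell)={}&\sum_{a,b\leq\ell-1}\theta(a,b,a+b+k-\ell)
-\sum_{\substack{a+2b-t=\ell\\ a>b>t\geq0}}\theta(a,b,k+t)\nonumber\\
&-2\sum_{\substack{a+yb+t=\ell\\ a>b,\ t\leq(y-1)b}}\varepsilon(a,t)\,\theta(a,b,k-t)\nonumber\\
&-2\sum_{\substack{2a+b+t=\ell\\ a>b,\ t\leq a}}\big(2\lceil t/b\rceil-1\big)\,\theta(a,b,k-t),\label{G}\\
D_k(\ell)={}&C_k(\ell)-C_k(\ell-1)-G_k(\ell).\label{D}
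\end{align}
Condition (\ref{room}) holds for every term of the last sum in (\ref{C}) and of the last two sums in (\ref{G}).

\begin{prop}\label{cycles}
If $(k,\ell)$ is admissible, then $C_k(\ell)$ is the number of cycles of length $\ell$ in $\mathcal B_k$, counted with their starting points.
\end{prop}

\begin{proof}
Let $[\,\cdot\,]$ denote the indicator of a condition. By Proposition \ref{closed}, every closed walk of length $\ell$ satisfies
$$[\text{cycle}]=[\text{aperiodic}]-\nu+[\delta_k\geq2].$$
Sum this over all closed walks. The first term gives $\psi(\ell)$.

A closed walk together with an ordering $(i,i')$ of a pair counted by $\nu$ is specified by the position $i$ and by its two parts. These are aperiodic closed walks of total length $\ell$, with a common starting vertex and different first edges. By Lemma \ref{pairs} (i), the sum of $\nu$ is therefore $\frac\ell2\sum_{a+b=\ell}\eta(a,b,k)$.

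The last term is given by Proposition \ref{closed} (iii) and Lemma \ref{eights}, since each $AAB^y$ has $\ell$ distinct rotations.
\end{proof}

\begin{prop}\label{regular}
If $(k,\ell)$ is admissible, then $G_k(\ell)$ is the number of walks of length $\ell$ in $\mathcal B_k$ that have a left return and a right return and whose interior is a path.
\end{prop}

\begin{proof}
By Lemma \ref{pairs} (ii), the first sum in (\ref{G}) counts walks together with a left and a right return. The returns are unique if the interior is a path. By Theorem \ref{open}, they are also unique for exceptional walks. So it remains to subtract the number of exceptional walks. By Theorem \ref{open} and Lemma \ref{eights}, the last two terms of (\ref{G}) account for types II and III and their reciprocals.

For type I, fix $a>b>t\geq0$ with $a+2b-t=\ell$. By Lemma \ref{pairs} (i), $\theta(a,b,k+t)$ counts the pairs of aperiodic closed walks $A'M$, $B'M$ of lengths $a,b$ in $\mathcal B_k$, where $M$ has length $t$ and $A'$, $B'$ have different first edges and different last edges. Every walk of type I with these parameters gives such a pair.

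Conversely, given such a pair, the walk $B'MA'MB'$ has $b$ as a left and as a right return, and $v_b=v_{a+b}=v_0$ in its interior. It is exceptional with equal returns, so it is of type I by Theorem \ref{open}. Its interior visits to $v_0$ show that its parameters are $a,b,t$. The two constructions are inverse to each other, which accounts for the second sum in (\ref{G}).
\end{proof}

Let $P_k(\ell)$ denote the number of paths of length $\ell$ in $\mathcal B_k$, so that $P_k(0)=q^k$.

\begin{prop}\label{paths}
If $(k,\ell)$ is admissible, then
$$P_k(\ell)=q^{k+\ell}-\sum_{i=1}^{\ell}(\ell-i+1)\,q^{\ell-i}D_k(i).$$
\end{prop}

\begin{proof}
The formula holds for $\ell=0$, and for $\ell=1$ because $D_k(1)=q$. Let $\ell\geq2$. There are $q^2P_k(\ell-2)$ walks of length $\ell$ whose interior is a path. Among them, $qP_k(\ell-1)$ have $v_0$ outside the interior, and equally many have $v_\ell$ outside the interior. Both ends lie outside for $P_k(\ell)+C_k(\ell)$ of them. So the number with both ends in the interior is
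$$E=q^2P_k(\ell-2)-2qP_k(\ell-1)+P_k(\ell)+C_k(\ell).$$

For such a walk, write $v_0=v_\alpha$ and $v_\ell=v_{\ell-\beta}$ with $1\leq\alpha,\beta\leq\ell-1$. The two closed walks so obtained are cycles. Thus $\alpha$ is a left return unless $v_1=v_{\alpha+1}$. This happens exactly when the walk is a cycle of length $\ell-1$ followed by its first edge. The same is true for $\beta$. Hence $E=C_k(\ell-1)+G_k(\ell)$, that is,
$$P_k(\ell)-2qP_k(\ell-1)+q^2P_k(\ell-2)=-D_k(\ell).$$
The claimed expression satisfies the same recurrence, and induction completes the proof.
\end{proof}

\subsection{The number of sequences}

\begin{lem}(cf. \cite{Jansen,CL1})\label{link}
For $n\geq k\geq1$, the number of sequences of length $n$ and nonlinear complexity at most $k$ is
$$N_k(n)=q^k+(q-1)\sum_{\ell=0}^{n-k-1}P_k(\ell).$$
\end{lem}

\begin{proof}
Take a sequence of length $m\geq k$ and complexity at most $k$. If its walk in $\mathcal B_k$ is a path, all $q$ extensions by one term have complexity at most $k$. Otherwise the walk has entered a cycle that it cannot leave. Its last state has then occurred before, and exactly one extension has complexity at most $k$. Every path has complexity at most $k$, so $N_k(m+1)=N_k(m)+(q-1)P_k(m-k)$. Also $N_k(k)=q^k$.
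\end{proof}

We can now prove the main result. For $m\geq0$ put
$$\omega(m)=(q-1)\sum_{i=1}^{m}iq^{i-1}=mq^m-\frac{q^m-1}{q-1}.$$

\begin{thm}\label{main}
Let $q\geq2$, $2\leq c\leq n-1$, $2n\leq5c+2$ and $(n,c)\neq(6,2)$. Then
$$|Z_q(n,c)|=\sum_{\ell=1}^{n-c}\Big(\omega(n-c-\ell+1)\,D_{c-1}(\ell)-\omega(n-c-\ell)\,D_c(\ell)\Big),$$
where $D_k(\ell)$ is given by (\ref{C})--(\ref{D}). In particular, the formula holds whenever $n\geq3$ and $2n/5\leq c\leq n-1$.
\end{thm}

\begin{proof}
Let $k\in\{c-1,c\}$ and $1\leq\ell\leq n-c$. Then $2\ell\leq3c+2\leq3k+5$, and $(k,\ell)=(1,4)$ would require $(n,c)=(6,2)$. So $(k,\ell)$ is admissible. Substituting Proposition \ref{paths} into Lemma \ref{link} and changing the order of summation gives
$$N_k(n)=q^n-\sum_{\ell=1}^{n-k-1}\omega(n-k-\ell)\,D_k(\ell).$$
The result follows from $|Z_q(n,c)|=N_c(n)-N_{c-1}(n)$ and $\omega(0)=0$.
\end{proof}

The theorem contains the known count for $c\geq n/2$, and it gives the exact deviation at the first length beyond that range. Write
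$$L_q(m)=(q-1)\sum_{d=1}^{m}\big((q-1)(m-d)+q\big)\,q^{m-d-1}\psi(d).$$
The formula of \cite{LZXS} is $|Z_2(n,c)|=L_2(n-c)$ for $c\geq n/2$.

\begin{cor}\label{first}
Let $c\geq2$. Then $|Z_q(n,c)|=L_q(n-c)$ for $c<n\leq2c$, whereas
$$|Z_q(2c+1,c)|=L_q(c+1)-q(q-1)^2\Big(\frac{(c+1)\varphi(c+1)}2+2\sum_{i=1}^{c}\varphi(i)-1\Big).$$
\end{cor}

\begin{proof}
Both $\eta(a,b,j)$ and $\theta(a,b,j)$ vanish if $a+b-j\leq1$. If $a+b-j=2$, both equal $q^2-q$ when $\gcd(a,b)=1$, and $0$ otherwise. In the first sums of (\ref{C}) and (\ref{G}) we have $a+b-j=\ell-k$. In all the other sums $a+b-j<\ell-k$.

Hence, with $\psi(0)=0$, we get $D_k(\ell)=\psi(\ell)-\psi(\ell-1)$ for $\ell\leq k+1$. Counting coprime pairs gives
$$D_{c-1}(c+1)=\psi(c+1)-\psi(c)-(q^2-q)\Big(\frac{(c+1)\varphi(c+1)}2+2\sum_{i=1}^{c}\varphi(i)-1\Big).$$
Since $\omega(m+1)-\omega(m)=(q-1)(m+1)q^m$, summation by parts shows that the terms $\psi(\ell)-\psi(\ell-1)$ contribute $L_q(n-c)$ in Theorem \ref{main}. For $n=2c+1$, the one additional term has the weight $\omega(1)=q-1$.
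\end{proof}

\begin{example}
Let $q=2$. Table \ref{tab} shows the values of our formulas for $k=3$. As a check, $P_3(7)=16$ agrees with the two binary de Bruijn sequences of order $3$, each read from eight starting points. For $k=4$ and $\ell=1,\ldots,6$, the values of $D_4(\ell)$ are $2,0,4,6,18,-26$. Theorem \ref{main} then gives
$$|Z_2(8,4)|=86,\quad|Z_2(9,4)|=208,\quad|Z_2(10,4)|=430,\quad|Z_2(11,4)|=808.$$
The first value is the one found in \cite{LZXS}. For the other three, $L_2(n-c)$ would give $250$, $680$ and $1792$.
\end{example}

\begin{table}[!h]
\caption{The binary case with $k=3$.}\label{tab}
\begin{center}
\begin{tabular}{|c|rrrrrrr|}
\hline
$\ell$ & 1 & 2 & 3 & 4 & 5 & 6 & 7\\ \hline
$C_3(\ell)$ & 2 & 2 & 6 & 12 & 10 & 18 & 28\\
$G_3(\ell)$ & 0 & 0 & 0 & 0 & 22 & 24 & 58\\
$D_3(\ell)$ & 2 & 0 & 4 & 6 & $-24$ & $-16$ & $-48$\\
$P_3(\ell)$ & 14 & 24 & 36 & 42 & 48 & 40 & 16\\ \hline
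\end{tabular}
\end{center}
\end{table}

\begin{remark}\label{limit}
The classification in Section \ref{S3} does not extend to $2\ell=3k+6$. For $j\geq1$, take a figure eight of order $j$ with $a+b=j+2$, for instance the one given by the periodic sequences $(0^j1)^\infty$ and $0^\infty$. Put $t=a+b$ and $k=j+t$. The closed walk $AABABB$ has length $\ell=(3k+6)/2$, and its states $AB$ and $BA$ are both right special. It is not of the form in Proposition \ref{closed} (iii).
\end{remark}

\section{Conclusion}\label{S6}

For every alphabet size $q\geq2$ and every length $n\geq3$, the distribution of the nonlinear complexity $c$ has been determined explicitly for $c\geq2n/5$. The sequences themselves can be listed with polynomial delay for all $1\leq c\leq n-1$. We have not obtained a formula for $c<(2n-2)/5$. The reduction to a figure eight at the start of the proof of Lemma \ref{reduce} only needs $\ell\leq2k+2$, which corresponds to $c\geq n/3$. Remark \ref{limit} shows, however, that further families of walks appear in that range, and their enumeration is left open.

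\begin{thebibliography}{99}
\bibitem{AR} P. Arnoux and G. Rauzy, Repr\'esentation g\'eom\'etrique de suites de complexit\'e $2n+1$, \emph{Bull. Soc. Math. France} 119 (1991), 199--215.
\bibitem{BC} P. R. Bryant and J. Christensen, The enumeration of shift register sequences, \emph{J. Combin. Theory Ser. A} 35 (1983), 154--172.
\bibitem{CL1} A. Carpi and A. de Luca, On the distribution of characteristic parameters of words, \emph{RAIRO Theor. Inform. Appl.} 36 (2002), 67--96.
\bibitem{CL2} A. Carpi and A. de Luca, On the distribution of characteristic parameters of words II, \emph{RAIRO Theor. Inform. Appl.} 36 (2002), 97--127.
\bibitem{Cas} J. Cassaigne, Complexit\'e et facteurs sp\'eciaux, \emph{Bull. Belg. Math. Soc. Simon Stevin} 4 (1997), 67--88.
\bibitem{EM} D. Erdmann and S. Murphy, An approximate distribution for the maximum order complexity, \emph{Des. Codes Cryptogr.} 10 (1997), 325--339.
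\bibitem{FW} N. J. Fine and H. S. Wilf, Uniqueness theorems for periodic functions, \emph{Proc. Amer. Math. Soc.} 16 (1965), 109--114.
\bibitem{Jansen} C. J. A. Jansen, \emph{Investigations on Nonlinear Streamcipher Systems: Construction and Evaluation Methods}, Ph.D. thesis, Technical University of Delft, 1989.
\bibitem{Li} C. Li, A survey on complexity measures for pseudo-random sequences, arXiv:2405.08479, 2024.
\bibitem{LZXS} S. Liang, X. Zeng, Z. Xiao and Z. Sun, Binary sequences with length $n$ and nonlinear complexity not less than $n/2$, arXiv:2108.11859, 2021.
\bibitem{RT} R. C. Read and R. E. Tarjan, Bounds on backtrack algorithms for listing cycles, paths, and spanning trees, \emph{Networks} 5 (1975), 237--252.
\bibitem{RK} P. Rizomiliotis and N. Kalouptsidis, Results on the nonlinear span of binary sequences, \emph{IEEE Trans. Inf. Theory} 51 (2005), 1555--1563.
\bibitem{WXY} Z. Wan, R. Xiong and M. Yu, On the number of cycles of short length in the de Bruijn--Good graph $G_n$, \emph{Discrete Math.} 62 (1986), 85--98.
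\bibitem{YLZ} Q. Yuan, C. Li and X. Zeng, The structure and enumeration of periodic binary sequences with high nonlinear complexity, arXiv:2602.01134, 2026.
\bibitem{YLZHH} Q. Yuan, C. Li, X. Zeng, T. Helleseth and D. He, Further investigations on nonlinear complexity of periodic binary sequences, arXiv:2404.16313, 2024.
\end{thebibliography}

\end{document}
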